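# The critical error magnitude for asymptotic equivalence in deconvolution with unknown error distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Deconvolution estimators attain the error-free rate of convergence when the measurement error is small. In this paper, we ask when the error costs nothing in any decision problem with bounded loss. We compare a study with $n$ contaminated observations and $m$ noise observations to the same study without contamination. For positive, light-tailed densities on the real line with relative Hölder smoothness $s>1$, and errors of small magnitude $\sigma$ with a bounded moment of order $2s+1$, the Le Cam distance between the two studies has the exact order
$$\min\{1,\ h^{-1/2}(\sigma/h)^{\min(s,2)}+\sigma\sqrt{n/m}\},\qquad h=n^{-1/(2s+1)}.$$
For $s\ge2$ the critical magnitude is thus $h^{5/4}$, for ordinary smooth and supersmooth errors alike. An explicit correction of the data attains the bound. In the periodic model, with the root density bounded away from zero and lying in a Sobolev ball, and with $m\gg n\sigma^2$, we also find the exact limit of the distance at the critical magnitude.

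**Keywords:** deconvolution; unknown error; Le Cam distance; Pinsker filter; SIMEX

## 1. Introduction

Many studies can record a variable of interest only after noise has been added to it. In the deconvolution model, the data are
$$W_j=X_j+U_j,\qquad U_j=\sigma Z_j,\qquad 1\le j\le n. \tag{1}$$
Here the $X_j$ have an unknown density $f$, the $U_j$ have distribution $G$, all these variables are independent, and $\sigma$ is the error magnitude. When $G$ is unknown, one also observes an independent noise sample $U'_1,\dots,U'_m$ from $G$.

For fixed $\sigma$, optimal rates were obtained by Carroll and Hall (1988) and Fan (1991). The effect of estimating $G$ was studied by Neumann (1997), Johannes (2009) and Comte and Lacour (2011). Asymptotics with $\sigma\to0$ appear in Fan (1992), Delaigle (2008), Van Es and Gugushvili (2010) and, for Wasserstein loss, Durot and Mukherjee (2024). Liang (2025) constructed maps, depending on the density of $W$, that remove small errors from the marginal distribution up to order $\sigma^4$ or $\sigma^6$.

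Wang and Ye (2012) combined a small error magnitude with an unknown error distribution. Let $f$ have smoothness $s$, and put $h=n^{-1/(2s+1)}$. Their theorems give the error-free rate $h^{2s}$ for the mean integrated squared error when $\sigma=O(h)$ and $m\ge n$. They conclude that deconvolution with small errors is no harder than ordinary density estimation.

That conclusion concerns one loss function and ignores constants. Their application, the background correction of microarrays, suggests a stronger requirement, since corrected intensities are passed on to many different analyses. Can the contaminated sample be turned into a sample of the same size that no test can distinguish from error-free data? How small must $\sigma$ be, and how large must $m$ be?

These are questions about the Le Cam distance (Le Cam 1986), and to our knowledge they have not been studied for model (1). Exact values of this distance are known in some parametric models (Torgersen 1991). In nonparametric models most results show that it tends to zero, as in Nussbaum (1996). Ray and Schmidt-Hieber (2018) found its exact order for density estimation against white noise. Here we find its exact order for model (1), jointly in $n$, $m$ and $\sigma$, and its exact limit at the critical magnitude in the periodic model.

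Section 2 states the results. Section 3 presents the correction method, and Section 4 evaluates the thresholds in some examples. The proofs are in Section 5.

## 2. The experiments and their asymptotic properties

We write $\|P-Q\|=\sup_E|P(E)-Q(E)|$, and $P^n$ for a product measure. The contaminated and the error-free experiments are
$$\mathcal E_W=\{(f*G)^n\otimes G^m\},\qquad \mathcal E_X=\{f^n\otimes G^m\},$$
both indexed by $(f,G)$. The deficiency of $\mathcal E_W$ with respect to $\mathcal E_X$ is
$$\delta(\mathcal E_W,\mathcal E_X)=\inf_\Gamma\sup_{f,G}\big\|\Gamma\{(f*G)^n\otimes G^m\}-f^n\otimes G^m\big\|,$$
where $\Gamma$ ranges over Markov kernels. The Le Cam distance $\Delta$ is the larger of the two deficiencies. For any loss with values in $[0,1]$, a risk function available in one experiment can be matched in the other to within $\Delta$. The experiments are *asymptotically equivalent* if $\Delta\to0$. If $G$ is known, the noise sample is irrelevant and $\delta(\mathcal E_X,\mathcal E_W)=0$.

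Fix $s>1$, and write $s=\nu+\alpha$ with $\nu$ an integer and $0<\alpha\le1$. Let $\|f\|_{s,x}$ be the Hölder norm on $[x-1,x+1]$: the largest supremum there of $|f^{(j)}|$, $0\le j\le\nu$, plus the $\alpha$-Hölder seminorm there of $f^{(\nu)}$. Fix $\kappa>0$ and put $\omega(x)=e^{\kappa|x|}$. We assume that:

**(A)** $f$ is a positive density, $\|f\|_{s,x}\le B\,\omega(x)f(x)$ for all $x$, and $\int\omega^{4s+2}f\le B$.

Each normal, finite normal mixture or logistic density satisfies (A) for suitable $\kappa$ and $B$. The effect of the error magnitude is measured by
$$\varepsilon=h^{-1/2}\Big(\frac\sigma h\Big)^{\min(s,2)}=\begin{cases}\sqrt n\,\sigma^s,&1<s\le2,\\ n^{5/(4s+2)}\sigma^2,&s\ge2.\end{cases}$$

In Theorems 2.1 and 2.2 we take $B\ge B_0(s,\kappa)$, $n\ge n_0$ and $0<\sigma\le\sigma_0$. The positive constants $c,C,n_0,\sigma_0$ depend only on the constants that define the classes. We begin with a known error distribution.

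**Theorem 2.1.** *Assume that the distribution of $Z$ is known, with $\operatorname{Var}Z=1$ and $\mathbb E|Z|^{2s+1}\le A$. Let $f$ range over the densities satisfying (A). Then*

*i. $c\min\{1,\varepsilon\}\le\Delta\le C\min\{1,\varepsilon\}$;*

*ii. $\Delta\ge1-C(\sigma+\varepsilon^{-2})$.*

For an unknown error distribution, fix an integer $0\le k\le\nu$ and assume that:

**(B)** $\mathbb E|Z|^{2s+1}\le A$, and the first $k$ moments of $Z$ equal those of $N(0,1)$.

For $k=0$, only the bound $\sigma$ on the scale of the error is known. For $k=1$ the error is known to be centred, and for $k=2$ its variance is known too. Put
$$\rho=\sigma^{k+1}\sqrt{n/m}.$$

**Theorem 2.2.** *Let $(f,G)$ range over the pairs satisfying (A) and (B), with $A\ge A_0(s)$. Then, for all $m\ge1$,*
$$c\min\{1,\varepsilon+\rho\}\le\delta(\mathcal E_W,\mathcal E_X)\le\Delta\le C\min\{1,\varepsilon+\rho\}.$$

Hence, for $s\ge2$, the experiments are asymptotically equivalent if and only if
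$$\sigma\ll h^{5/4}\qquad\text{and}\qquad m\gg n\sigma^{2k+2}.$$
For $1<s\le2$ the first condition becomes $\sigma\ll n^{-1/(2s)}$. The noise sample may be much smaller than the contaminated sample. No condition is placed on the characteristic function $\varphi_Z$, which may decay at any rate or have zeros.

The exponent $5/4$ has a simple interpretation. The data resolve about $1/h$ features of $f$, and the error removes a fraction $(\sigma/h)^2$ of the information on each. These losses add in quadrature to $h^{-1/2}(\sigma/h)^2$. In the range $h^{5/4}\ll\sigma\le h$, the error-free rate of estimation is still available, although $\Delta\to1$ by Theorem 2.1(ii).

We next describe the transition itself. Here we use the periodic version of (1), in which $X_j$ and $W_j$ take values in $\mathbb R/\mathbb Z$. Fix any $B>0$ and $0<c_0<1$, and assume that:

**(C)** $f\ge c_0$, and the Fourier coefficients of $g=2\sqrt f$ satisfy $\sum_{j\in\mathbb Z}|2\pi j|^{2s}|g_j|^2\le B^2$. The distribution of $Z$ lies in a fixed nonempty set $\mathcal Z$ of distributions with $\operatorname{Var}Z=1$ and $\mathbb E|Z|^3\le A$.

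**Theorem 2.3.** *In the periodic model, let $(f,G)$ range over the pairs satisfying (C). Suppose that $n\to\infty$ and $\varepsilon\to\lambda\in(0,\infty)$. Suppose also that $n\sigma^2/m\to0$, or that $\mathcal Z$ has one element. Then*
$$\Delta\to2\Phi(\lambda D/2)-1,$$
*where $\Phi$ is the standard normal distribution function and*

*i. if $1<s\le2$,*
$$D=B\,\sup_{Z\in\mathcal Z}\ \sup_{t>0}\frac{1-|\varphi_Z(t)|}{t^s};$$

*ii. if $s>2$,*
$$D^2=\frac{s-2}{10\pi(s+3)}\left\{\frac{\pi B^2(s+3)(2s+1)}{2(s-2)}\right\}^{5/(2s+1)}.$$

The shape of the error distribution therefore matters only for $s<2$. At $s=2$ one has $D=B/2$, which is also the limit of (ii) as $s\downarrow2$. For $s>2$, $\lambda^2D^2$ is the limit of $n\sigma^4/4$ times the minimax risk of Pinsker (1980) for estimating $g''$ in white noise, taken at *half* the sample size. The factor one half appears because the data that determine the correction are also the data being corrected. We have not determined the limit when $n\sigma^2/m$ has a positive limit.

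Conditions (A) and (C) measure smoothness relative to the height of $f$. The class $\mathcal F_{\nu,\alpha,B}$ of Wang and Ye (2012) bounds only $\sup f$ and the $L_2$ modulus of continuity of $f^{(\nu)}$. That class is too large for equivalence at any error magnitude.

**Proposition 2.4.** *Let $Z$ be as in Theorem 2.1, and let $f$ range over the densities in $\mathcal F_{\nu,\alpha,B}$. Then $\Delta\ge1-Cn^{-1/2}$ for every $\sigma>0$ and $n\ge n_0$.*

## 3. A replacement method for correcting the sample

For $s>2$, no fixed rule applied to each observation separately can reach the threshold. To see this, take normal errors and two normal densities satisfying (A) with equal variances and different means. Contamination reduces their Hellinger distance by an amount of order $\sigma^2$, and a Markov kernel cannot increase it. One of the two corrected densities is therefore at Hellinger distance at least $c\sigma^2$ from its target, which forces $\sigma\ll n^{-1/4}$. For larger errors the correction must be learned from the data.

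Our method replaces a small, randomly chosen fraction $p$ of the observations by synthetic ones. If the data have density $q$, the synthetic values should ideally have density
$$r=q+(f-q)/p,\qquad\text{since then}\qquad(1-p)q+pr=f. \tag{2}$$
An error in estimating $r$ is damped by the factor $p$.

We estimate $f-q$ by a small-error expansion of the kind used by Chesher (1991) and Carroll and Hall (2004). Mixing real with synthetic observations is a device of Low and Zhou (2007) and Axelrod et al. (2022), who use it to enlarge a sample. Treating two halves of the data in turn follows Nussbaum (1996).

Let $K$ be a smooth kernel supported on $[-1/2,1/2]$, with integral one and vanishing moments of orders $1,\dots,\nu$. Let $\mu(G)=(\mathbb EZ^j)_{1\le j\le\nu}$, and let $\hat\mu$ be its empirical version based on the $U_i'/\sigma$. Fix a sequence of distributions satisfying (B) whose vectors $\mu$ are dense among those allowed by (B). The method assumes $\sigma\le h$ and uses the constants that define the classes.

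**Algorithm 1.** *Correction of a contaminated sample.*

1. Let $\hat G$ be the first member of the sequence for which $|\mu(\hat G)-\hat\mu|$ is within $m^{-1/2}$ of its infimum. If $G$ is known, take $\hat G=G$.

2. If $s\le2$, subtract the mean of $\hat G$ from each $W_j$ and stop.

3. Otherwise, for $U\sim\hat G$, put $\bar U=U1\{|U|\le1/4\}$ and $V=\bar U-\mathbb E\bar U$. Set $Y_j=W_j-\mathbb E\bar U$ and $p=(\sigma/h)^2$. Define $\gamma_j$ by $\sum_j\gamma_jz^j=1/\mathbb Ee^{-zV}$ near $z=0$. Split the $Y_j$ into two halves.

4. Let $\hat q_b$ be the kernel estimator with bandwidth $b$ from the first half. Put
$$\tilde r(x)=\hat q_b(x)+p^{-1}\sum_{j=2}^{\nu}\gamma_j\hat q_b^{(j)}(x),$$
where $b=h\,\omega(x)^2$ is substituted after differentiation. Put $\tilde r(x)=0$ if this $b$ exceeds one.

5. If $\int\tilde r_+\ge1/2$, replace each observation of the second half, independently with probability $p$, by a draw from $\tilde r_+/\int\tilde r_+$. Otherwise leave that half unchanged.

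6. Add independent copies of $V$ to a copy of the corrected second half. Use these values in step 4, and then apply step 5 to the first half.

**Theorem 3.1.** *Let $n\ge2$ and $\sigma\le h$. Under (A) and (B), the joint distribution of the output and the noise sample is within $C(\varepsilon+\rho)$ of $f^n\otimes G^m$ in total variation. If $G$ is known and $\mathbb E|Z|^{2s+1}\le A$, the bound under (A) is $C\varepsilon$.*

Thus any bandwidth selector, test or confidence band designed for error-free data can be applied to the output. Its distribution changes by at most $C(\varepsilon+\rho)$.

## 4. Numerical examples

Table 1 evaluates the formulas of Section 2; no simulation is involved. For instance, take $s=3$ and centred errors. Then $m=n^{2/7}$ noise observations give equivalence whenever complete knowledge of $G$ would.

**Table 1.** Thresholds and constants. The noise sample thresholds $n\sigma^{2k+2}$ are evaluated at the critical $\sigma$.

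| | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|
| $\sigma$ sufficient for the error-free rate | $n^{-1/5}$ | $n^{-1/7}$ | $n^{-1/9}$ |
| Critical $\sigma$ for equivalence | $n^{-1/4}$ | $n^{-5/28}$ | $n^{-5/36}$ |
| Threshold for $m$, $k=0$ | $n^{1/2}$ | $n^{9/14}$ | $n^{13/18}$ |
| Threshold for $m$, $k=1$ | $1$ | $n^{2/7}$ | $n^{4/9}$ |
| $D$ for $B=1$ | 0.500 | 0.325 | 0.282 |

## 5. Proofs

For densities $q$ and $q'$, we use repeatedly that
$$\|q^n-q'^n\|^2\le n\int(\sqrt q-\sqrt{q'})^2\le n\int(q-q')^2/q'. \tag{3}$$

**Lemma 5.1.** *Let $f$ satisfy (A) and let $\sigma\le1$. Let $G_1,G_2$ be the distributions of $\sigma Z_1,\sigma Z_2$, where $\mathbb E|Z_i|^{2s+1}\le C$. Then*
$$\|(f*G_1)^n-(f*G_2)^n\|\le C'\sqrt n\,\eta,\qquad\eta=\sigma^s+\sum_{j=1}^\nu\sigma^j|\mathbb EZ_1^j-\mathbb EZ_2^j|.$$

*Proof.* We may assume $\sqrt n\,\eta\le1$. Replace each error by zero when its modulus exceeds one. This changes the product measures by at most $Cn\sigma^{2s}\le C\sqrt n\,\eta$, and the first $\nu$ moments of the errors by at most $C\sigma^s$.

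Let $q_1,q_2$ be the resulting contaminated densities. Taylor's formula and (A) give
$$|q_1-q_2|\le C\eta\,\omega f,\qquad|q_1-f|\le C_1\sigma\omega f.$$
On $E=\{2C_1\sigma\omega\le1\}$ we have $q_1\ge f/2$. Therefore
$$\int(\sqrt{q_1}-\sqrt{q_2})^2\le2\int_E\frac{(q_1-q_2)^2}f+\int_{E^c}|q_1-q_2|\le C\eta^2+C\eta\sigma^s\int\omega^{s+1}f\le C\eta^2.$$
Now apply (3). ∎

### Proof of Theorem 3.1

*Known $G$.* Since $\sigma\le h$, we have $\sqrt n\sigma^s\le\varepsilon$. For $s\le2$, apply Lemma 5.1 to the centred error and the zero error.

Let $s>2$. Truncation in step 3 costs at most $Cn\sigma^{2s+1}=C(\sigma/h)^{2s+1}\le C\varepsilon$. So we may suppose that the $Y_j$ have density $q(x)=\mathbb Ef(x-V)$. Note that $|V|\le1/2$, $\gamma_0=1$, $\gamma_1=0$ and $|\gamma_j|\le C\sigma^j$ for $j\le\nu$. By Taylor's formula,
$$q^{(j)}=\sum_{i=0}^{\nu-j}\frac{\mathbb E(-V)^i}{i!}f^{(i+j)}+O(\sigma^{s-j}\omega f).$$
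Hence $f=\sum_{j\le\nu}\gamma_jq^{(j)}+O(\sigma^s\omega f)$ and $|q-f|\le C\sigma^2\omega f$. The function $r$ in (2) has integral one and satisfies
$$r=q+p^{-1}\sum_{j=2}^\nu\gamma_jq^{(j)}+O(h^s\omega f),\qquad|r-f|\le C_2h^2\omega f, \tag{4}$$
where $|\gamma_j|/p\le Ch^j$ for $2\le j\le\nu$.

For $b\le1$, the estimator $\hat q_b^{(j)}(x)$ has bias $O(b^{s-j}\omega f)$ and variance $O(\omega f/(nb^{2j+1}))$. Since $b=h\omega^2\ge h$, it follows that
$$\mathbb E(\tilde r-r)^2\le C\{b^{2s}\omega^2f^2+\omega f/(nb)\}.$$
This also holds where $b>1$, because $|r|\le C\omega f$. Writing $\|u\|_f^2=\int u^2/f$, we obtain
$$\mathbb E\|\tilde r-r\|_f^2\le Ch^{2s}\int\omega^{4s+2}f+\frac C{nh}\int\omega^{-1}\le Ch^{2s}.$$

By (4), the negative part $r_-$ vanishes unless $C_2h^2\omega>1$. Hence $r_-\le(C_2h^2\omega)^{s/2}f$ and $\|r_-\|_f\le Ch^s$. Since $|\tilde r_+-r|\le|\tilde r-r|+r_-$, the quantity $e=\|\tilde r_+-r\|_f$ satisfies $\mathbb Ee\le Ch^s$.

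Let $M=\int\tilde r_+$, so that $|M-1|\le e$ by the Cauchy–Schwarz inequality. Put $\hat r=\tilde r_+/M$ if $M\ge1/2$, and $\hat r=q$ otherwise. In the first case $\|\hat r-r\|_f\le2e(1+\|r\|_f)\le Ce$. In the second case $e>1/2$ and $\|q-r\|_f\le C$, so the same bound holds.

Given the first half, the outputs of step 5 are independent with density $f+p(\hat r-r)$. By (3), the joint distribution of the two halves is within
$$C\sqrt n\,p\,\mathbb Ee\le Cph^{-1/2}=C\varepsilon$$
of that of a $q$-sample and an independent $f$-sample.

For this ideal input, the training values in step 6 form a $q$-sample independent of the first half. The same calculation, conditional on the second half and the added noise, shows that step 6 costs at most a further $C\varepsilon$.

*Unknown $G$.* We have $\mathbb E|\mu(\hat G)-\mu(G)|\le Cm^{-1/2}$, and the first $k$ coordinates agree. Lemma 5.1 gives
$$\mathbb E\|(f*G)^n-(f*\hat G)^n\|\le C(\varepsilon+\rho). \tag{5}$$
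Condition on the noise sample and apply the first part to $\hat G$. ∎

### A lemma for the lower bounds

Fix a smooth positive density $f_0$ that is constant on $[-1,2]$ and proportional to $e^{-|x|}\omega(x)^{-4s-2}$ for large $|x|$. Fix a smooth $\psi\not\equiv0$ supported on $[1/4,3/4]$, with $\int\psi=0$ and $|\psi|\le1/2$. Let $\psi^\circ$ be its 1-periodic extension from $[0,1]$.

Take $0<\ell\le1$, an integer $1\le d\le\min(1/\ell,\sqrt n)$, and $0<a\le\sqrt{d/n}$. Let $E_1,\dots,E_d\subset[0,1]$ be consecutive intervals of length $\ell\lfloor1/(d\ell)\rfloor$, starting at zero. Define
$$f_\theta(x)=f_0(x)\Big\{1+a\sum_{i=1}^d\theta_i1_{E_i}(x)\psi^\circ(x/\ell)\Big\},\qquad\theta\in\{-1,1\}^d.$$

If $a\le\ell^s$, then $f_0$ and all $f_\theta$ satisfy $\|f\|_{s,x}\le B_1f(x)$ and $\int\omega^{4s+2}f\le B_1$, with $B_1=B_1(s,\kappa)$. Convolution preserves the first inequality, and $\omega(x+y)\le\omega(x)\omega(y)$. So with $B_0=4B_1$,
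$$f_0*Q\text{ and }f_\theta*Q\text{ satisfy (A) whenever }a\le\ell^s\text{ and }\int\omega^{4s+2}dQ\le4. \tag{6}$$

The next lemma compares Bayes risks for guessing signs. Arguments of this type were used by Brown and Zhang (1998), Ray and Schmidt-Hieber (2018) and Axelrod et al. (2022).

**Lemma 5.2.** *Let $Q$ have mean zero, variance $v$ and third absolute moment at most $A_1v^{3/2}$. Let $\delta_Q$ be the deficiency of $\{(f_\theta*Q)^n\}$ with respect to $\{f_\theta^n\}$. There is $c_1=c_1(A_1)\in(0,1]$ such that, if $\eta=v/\ell^2\le c_1$ and $n\ge n_0$, then*

*i. $\delta_Q\ge a(c\sqrt n\,\eta-C)$ when $d=1$;*

*ii. $\delta_Q\ge1-C/(d\eta^2)$ when $a=\sqrt{d/n}$.*

*Proof.* Call the error-free experiment number 0. In experiment 1, one observes $(X,1)$ if $|U|>\ell/4$ and $(X+U,0)$ otherwise, where $U\sim Q$. The contaminated data can be simulated from these, so it suffices to bound the deficiency of experiment 1. Let $w=P(|U|>\ell/4)$, and let $R$ be the distribution of $U/\ell$ given $|U|\le\ell/4$.

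The function $\psi*R$ is supported on $[0,1]$ and has integral zero. Hence, in both experiments, the numbers $N_i$ of observations in the $E_i$ have the same multinomial distribution. It is free of $\theta$, and $\mathbb EN_i\asymp n/d$. Observations outside the $E_i$ carry no information.

Given the counts, the intervals are independent. In experiment $j$, the observations in $E_i$ have density $1+\theta_ia\xi$ with respect to a fixed probability measure. Under that measure $|\xi|\le1/2$, $\mathbb E\xi=0$ and $\mathbb E\xi^2=I_j$, where
$$I_0=\|\psi\|_2^2,\qquad I_1=w\|\psi\|_2^2+(1-w)\|\psi*R\|_2^2.$$

We have $w\le16\eta$, $\mathbb EU^21\{|U|>\ell/4\}\le4A_1v\sqrt\eta$ and $|\mathbb EU1\{|U|\le\ell/4\}|\le4v/\ell$. So $(1-w)\operatorname{Var}R\in[\eta/2,\eta]$ when $c_1$ is small. Moreover, $1-|\varphi_R(t)|^2$ is at most $t^2\operatorname{Var}R$, and at least half of this for $|t|\le1$. Parseval's identity gives
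$$c\eta\le I_0-I_1\le C\eta\le I_0/2.$$

Let $T_j(N)$ be the total variation distance between $\theta_i=1$ and $\theta_i=-1$, given $N_i=N$. Then $T_j(N)=\mathbb E(1-e^{-\Lambda})_+$, where $\Lambda$ is the log-likelihood ratio under $\theta_i=1$. It is a sum of $N$ independent terms of size $O(a)$, each with mean $2a^2I_j+O(a^3)$ and variance $4a^2I_j+O(a^3)$.

For independent centred $\zeta_l$ with total variance $S^2$, the 1-Wasserstein distance between $\sum\zeta_l$ and $N(0,S^2)$ is at most $S^{-2}\sum\mathbb E|\zeta_l|^3$ (Goldstein 2010). Since $x\mapsto(1-e^{-x})_+$ is 1-Lipschitz,
$$T_j(N)=2\Phi(a\sqrt{NI_j})-1+O\{a(1+Na^2)\}.$$
With probability at least $1/2$, $N_1$ is within a factor two of its mean. Therefore
$$\Theta:=\mathbb E\{T_0(N_1)-T_1(N_1)\}\ge ca\sqrt{n/d}\;\eta-Ca.$$
For $d=1$, the triangle inequality gives $\delta_Q\ge\Theta/2$, which proves (i).

For (ii), note that $a\le d^{-1/2}$. We may assume that $d\eta^2$ is large, and then $\Theta\ge c\eta$. Give $\theta$ the uniform prior. Let $S_j$ be the number of signs guessed correctly by the likelihood ratio rule in experiment $j$.

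Given the counts, $S_j$ is a sum of independent Bernoulli variables with means $\{1+T_j(N_i)\}/2$. These means are nonpositively correlated, because $T_j$ is nondecreasing and each count is stochastically decreasing in any other. Thus $\operatorname{Var}S_j\le d$, while $\mathbb ES_0-\mathbb ES_1=d\Theta/2$.

The posterior is a product measure, so the score of any rule in experiment 1 is stochastically dominated by $S_1$. With $t=(\mathbb ES_0+\mathbb ES_1)/2$, Chebyshev's inequality gives
$$\delta_Q\ge P(S_0\ge t)-P(S_1\ge t)\ge1-32/(d\Theta^2).\qquad∎$$

### Proof of Theorem 2.1

If $\varepsilon<1$ then $\sigma<h$, so the upper bound follows from Theorem 3.1. For the lower bounds, centre $G$. Choose $A_1$ large enough for both uses of Lemma 5.2 below, and let $\sigma_0\le\sqrt{c_1}$.

*Case 1: $s\le2$, or $\sigma^2\ge c_1h^2$.* Take $\ell=\sigma/\sqrt{c_1}$. Lemma 5.2(i), with $a=\min(\ell^s,n^{-1/2})$, gives
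$$\Delta\ge c\min(1,\sqrt n\,\ell^s)\ge c\min(1,\varepsilon).$$

For (ii), take $d=\lfloor\min(1/\ell,n\ell^{2s})\rfloor\le1/h\le\sqrt n$. If $d=0$, then $s\le2$ and $\varepsilon<1$, so there is nothing to prove. Otherwise $\sqrt{d/n}\le\ell^s$ and $1/d\le C(\sigma+\varepsilon^{-2})$, and Lemma 5.2(ii) applies.

*Case 2: $s>2$ and $\sigma^2<c_1h^2$.* Take $\ell=h$, $d=\lfloor1/h\rfloor$ and $a=\sqrt{d/n}\le h^s$. Lemma 5.2(ii) gives $\delta_Q\ge1-Ch^5/v^2$, which proves (ii) on taking $Q=G$. It also provides a constant $M$ such that
$$\delta_Q\ge1/2\qquad\text{if}\quad Mh^{5/2}\le v\le c_1h^2.$$

It remains to prove (i) when $\varepsilon<M$. We inflate the error, as in SIMEX (Cook and Stefanski 1994; Wang and Ye 2012): a kernel that removes one layer of noise can be applied repeatedly to remove many.

Let $G_1$ be the centred distribution of $U1\{|U|\le1\}$. Its variance $\sigma_1^2$ lies in $[\sigma^2/2,\sigma^2]$. Replacing $G$ by $G_1$ changes $\Delta$ by at most $Cn\sigma^{2s+1}\le Ch^{1/2}\varepsilon$.

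Put $J=\lceil Mh^{5/2}/\sigma_1^2\rceil\le4M/\varepsilon$ and $Q=G_1^{*J}$. Its variance $v$ lies in $[Mh^{5/2},2Mh^{5/2}]$, so $v\le c_1h^2$ for large $n$. Rosenthal's inequality bounds its third absolute moment by $C(v^{3/2}+J\sigma^3)\le A_1v^{3/2}$, with $A_1$ not depending on $M$. For $j\le J$ we have $\int\omega^{4s+2}dG_1^{*j}\le2e^{Cv}\le4$. By (6), every $f_\theta*G_1^{*j}$ satisfies (A).

Suppose that $\|\Gamma(f*G_1)^n-f^n\|\le\delta$ for all $f$ satisfying (A). Applying $\Gamma$ in succession $J$ times gives $\|\Gamma^J(f_\theta*Q)^n-f_\theta^n\|\le J\delta$. Hence $\delta\ge1/(2J)\ge\varepsilon/(8M)$. For large $n$ this exceeds twice the truncation cost. ∎

### Proof of Theorem 2.2

For the upper bound, assume $\varepsilon<1$. Theorem 3.1 bounds one deficiency. For the other, add independent errors from $\hat G$ to the $X_j$ and use (5).

Fixing $Z\sim N(0,1)$, Theorem 2.1 gives the lower bound $c\min(1,\varepsilon)$. So we may assume $\varepsilon<\min(1,\rho)$. Then $\sigma<h$ and $\sigma^2\le h^{5/2}\rho$.

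Let $\phi$ be the standard normal density. Let $\chi$ be a nonzero multiple of the Legendre polynomial of degree $k+1$ on $[-1,1]$, and zero elsewhere, with $|\chi|\le\phi/8$. Let $G_\pm$ be the distribution of $\sigma Z$ when $Z$ has density $\phi\pm m^{-1/2}\chi$. Both satisfy (B) when $A\ge A_0$, and $\|G_+^m-G_-^m\|\le1/4$ by (3).

Put $J=\lceil M/\rho\rceil$ for a large constant $M$, and define
$$P_j^\pm=(f_0*G_\mp^{*J}*G_\pm^{*j})^n\otimes G_\pm^m,\qquad0\le j\le J.$$
We have $J\sigma^2\le Mh^{5/2}+h^2$. The mean of $G_\pm^{*J}$ is zero if $k\ge1$, and $O(M/\sqrt n+h)$ if $k=0$. So for large $n$, (6) shows that all these densities satisfy (A).

At the parameter for which $\mathcal E_X$ has distribution $P_j^\pm$, the experiment $\mathcal E_W$ has distribution $P_{j+1}^\pm$. Therefore
$$\|P_j^+-P_j^-\|\le\|P_{j+1}^+-P_{j+1}^-\|+2\delta(\mathcal E_W,\mathcal E_X). \tag{7}$$

At $j=J$ the two densities coincide, so $\|P_J^+-P_J^-\|\le1/4$. At $j=0$ their first $k$ cumulants agree, and their moments of order $k+1$ differ by
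$$cJ\sigma^{k+1}/\sqrt m\ge cM/\sqrt n.$$
By (A), the corresponding sample moment has variance at most $C/n$. For large $M$, Chebyshev's inequality gives $\|P_0^+-P_0^-\|\ge3/4$. Summing (7) yields $\delta(\mathcal E_W,\mathcal E_X)\ge1/(4J)\ge c\min(1,\rho)$. ∎

### Proof of Theorem 2.3

Note that $\sigma/h\to0$.

*Step 1: reduction to known $G$.* Let $\mathcal W$ be the 1-Wasserstein distance. Then $\|f*G-f*G'\|_2\le\|f'\|_2\mathcal W(G,G')$. If $F$ is the distribution function of $G$, the empirical distribution $G_m$ of the noise sample satisfies
$$\mathbb E\mathcal W(G_m,G)\le m^{-1/2}\int\sqrt{F(1-F)}\le C\sigma/\sqrt m.$$

Choose $\hat G$ from a countable dense subset of the error class so that it minimizes $\mathcal W(\hat G,G_m)$ to within $\sigma/\sqrt m$. Since $f\ge c_0$, (3) gives the analogue of (5) with the bound $C\sigma\sqrt{n/m}$. As before, it follows that $\Delta=\sup_{Z\in\mathcal Z}\delta_Z+o(1)$, where $\delta_Z$ is the deficiency when the error distribution is known. The approximations in Steps 2 and 3 are uniform over $\mathcal Z$.

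*Step 2: reduction to a sequence model.* Consider densities on $[0,1]$ that are uniformly bounded away from zero and lie in a Hölder ball of exponent greater than $1/2$. Nussbaum (1996) proved that sampling $n$ times from such an $f$ is asymptotically equivalent to observing $2\sqrt f$ in white noise of level $n^{-1/2}$.

By Sobolev embedding, this applies to both $f$ and $f*G$. The two drifts are $g$ and $\sqrt{g^2*G}=g*G+N(g)$, where, with $U,U'$ independent and distributed as $G$,
$$N(g)(x)=\frac{\frac12\mathbb E\{g(x-U)-g(x-U')\}^2}{\sqrt{g^2*G}\,(x)+g*G(x)}.$$
We show that $N(g)$ can be removed.

If $s<2$, choose $\alpha'$ with $s-1<\alpha'<\min(1,s-1/2)$. The functions $g$ are bounded in $C^{\alpha'}$ and in $H^1$. Hence $\|N(g)\|_2\le C\sigma^{1+\alpha'}=o(n^{-1/2})$, which is negligible.

If $s\ge2$, the functions $g$ are bounded in $C^1$, so the numerator of $N(g)$ is $O(\sigma^2)$. The denominator is bounded below and is Lipschitz in $g$ for the $L_2$ norm. Factoring the difference of squares gives, for $g,\tilde g$ in the class,
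$$\|N(g)-N(\tilde g)\|_2\le C\sigma^2\|g-\tilde g\|_{H^1}\le C\sigma^2h^{-1}(\|g-\tilde g\|_2+h^s). \tag{8}$$

Let $\Psi g$ denote either $g*G$ or $g*G+N(g)$, and let $\Pi$ project onto the frequencies $|t|\le1/h$. There $|\varphi_Z(\sigma t)|\ge1/2$. Since $\sigma^2/h\to0$, (8) implies
$$\|g-\tilde g\|_2\le C\{\|\Pi(\Psi g-\Psi\tilde g)\|_2+h^s\}.$$
So in either model, fitting $\Pi\Psi\hat g$ to the projected data by least squares over the class gives $\mathbb E\|\hat g-g\|_2\le Ch^s$.

Split the observation into two independent copies with noise level $\sqrt{2/n}$. Estimate $g$ from the first copy and subtract $N(\hat g)$ from the second. Then estimate $g$ from the corrected second copy and correct the first. By (8), each operation costs at most $C\sqrt n\,\sigma^2h^{s-1}=Ch\varepsilon\to0$ in total variation. Adding $N(\hat g)$ instead gives the reverse approximation.

Now expand in the real trigonometric basis, indexed by $j\in\mathbb Z$ with frequencies $t_j=2\pi|j|$. Undo the known rotation that convolution produces at each frequency, and let $u_j$ be the coefficients of $\sqrt n\,g$. Up to $o(1)$, $\delta_Z$ is the deficiency of
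$$y_j=a_ju_j+\xi_j\qquad\text{with respect to}\qquad x_j=u_j+\xi_j.$$
Here the $\xi_j$ are independent standard normal, $a_j=|\varphi_Z(\sigma t_j)|$, and $\sum t_j^{2s}u_j^2\le nB^2$. Put $e_j=1-a_j$. Then $e_j\le\sigma^2t_j^2/2$, with asymptotic equality uniformly for $t_j=O(1/h)$.

*Step 3: upper bounds.* For $s\le2$, output $y$ itself. The total variation error is $2\Phi(\{\sum e_j^2u_j^2\}^{1/2}/2)-1$, and $\sum e_j^2u_j^2\le\varepsilon^2D^2$.

For $s>2$, define Pinsker's weights $w_j$, and variances $\tau_j$ for $j\ne0$, by
$$w_j=\{1-(t_j/T)^{s-2}\}_+,\qquad\tau_j=\frac{2w_j}{1-w_j},\qquad T^{2s+1}=\frac{\pi nB^2(s+3)(2s+1)}{2(s-2)}.$$
Approximating sums by integrals gives
$$\sum_{j\ne0}t_j^{2s}\tau_j\sim nB^2,\qquad2\sum_jw_je_j^2\sim\frac{\sigma^4T^5(s-2)}{10\pi(s+3)}\to\lambda^2D^2. \tag{9}$$

Output $(1+\beta_j)y_j$, where $\beta_j=w_je_j/a_j$ for $t_j<T$, and $\beta_j=0$ otherwise. This variable has standard deviation $1+\beta_j$ and mean $u_j-\mu_j$, where $\mu_j=(1-w_j)e_ju_j$. We have
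$$\sum\mu_j^2\le\tfrac14\sigma^4T^{4-2s}nB^2\sim\sum_{j\neq0}(1-w_j)^2\tau_je_j^2.$$
Since $(1-w_j)^2\tau_j+2w_j^2=2w_j$, (9) shows that $S^2:=\sum(\mu_j^2+2\beta_j^2)\le\lambda^2D^2+o(1)$, uniformly in $u$.

Also $\max\beta_j\to0$. Under the error-free distribution, the log-likelihood ratio of the output distribution to it is therefore
$$\sum\{\beta_j(\xi_j^2-1)-\mu_j\xi_j\}-S^2/2+o_P(1).$$
The characteristic function of the sum is $e^{-t^2S^2/2}+o(1)$, uniformly in $u$. So the total variation error is $2\Phi(S/2)-1+o(1)$, as required.

*Step 4: lower bounds.* Fix $Z$. We give the $u_j$, for $j$ in a finite set $\mathcal J\not\ni0$, independent centred normal priors. The other $u_j$ with $j\neq0$ are zero, and $u_0=(4n-\sum_{\mathcal J}u_j^2)^{1/2}$, so that $\int f=1$.

For both priors below, $\sup|g-2|\to0$ and $u_0-2\sqrt n\to0$ in probability. The Sobolev constraint holds with probability tending to one, by Chebyshev's inequality. Hence, at a cost $o(1)$, we may ignore the constraints and the coordinates outside $\mathcal J$. For any set $E$,
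$$\delta_Z\ge P\{(u,x)\in E\}-\sup_{\hat x}P\{(u,\hat x)\in E\}-o(1), \tag{10}$$
where $\hat x$ ranges over randomized functions of $y$. Write $\bar u=\mathbb E(u\mid y)$. The residual $z=u-\bar u$ is normal and independent of $(y,\hat x)$.

*(i) Let $s\le2$.* Fix $t>0$ with $a=|\varphi_Z(t)|<1$, and fix $0<b<\lambda Bt^{-s}$. Let $\mathcal J$ consist of $d=\lfloor\sigma^{-1/2}\rfloor$ consecutive integers starting at $\lceil t/(2\pi\sigma)\rceil$, and let the prior variances be $b^2/d$. Then $a_j\to a$ uniformly on $\mathcal J$. Take
$$E=\{\|x\|^2\le d+d^{2/3},\ \langle u,x\rangle\ge(1+a)b^2/2\}.$$

In the error-free model, $\langle u,x\rangle$ converges in distribution to $N(b^2,b^2)$. So $P\{(u,x)\in E\}\to\Phi((1-a)b/2)$.

In the contaminated model, $\sqrt d\,\|\bar u\|\to ab^2$ in probability. Given $(y,\hat x)$ with $\|\hat x\|^2\le d+d^{2/3}$, the variable $\langle u,\hat x\rangle$ is normal, with mean at most $ab^2+o_P(1)$ and variance at most $b^2+o(1)$. The supremum in (10) is therefore at most $\Phi(-(1-a)b/2)+o(1)$. Letting $b\uparrow\lambda Bt^{-s}$ and taking the supremum over $t$ and $Z$ proves (i).

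*(ii) Let $s>2$.* Fix $0<\zeta<1/2$. Let $\mathcal J=\{j:\zeta T\le t_j\le(1-\zeta)T\}$, with prior variances $\tau_j$. These are bounded above and below on $\mathcal J$. Let $S_\zeta^2$ be the limit of $2\sum_{\mathcal J}w_je_j^2$. By (9), $S_\zeta\to\lambda D$ as $\zeta\to0$. Put $b_j=1+1/\tau_j$ and
$$L(u,x)=\sum_{\mathcal J}w_je_j\{(x_j-b_ju_j)^2-u_j^2/\tau_j^2-1\}.$$

In the error-free model, the $j$th term is $w_je_j(\xi_j^2-1-2\xi_ju_j/\tau_j)$. It has mean zero and variance $2w_je_j^2$. By Lyapunov's theorem, $L(u,x)$ converges in distribution to $N(0,S_\zeta^2)$.

In the contaminated model, first take $x_j^*=b_j\bar u_j$. Since $\operatorname{Var}z_j=\tau_j/(1+a_j^2\tau_j)$, the $j$th term of $L(u,x^*)$ has mean
$$w_je_j\frac{(1+\tau_j)(1-a_j^2)}{1+a_j^2\tau_j}\sim2w_je_j^2.$$
If $a_j$ were one, we would have $x_j^*=y_j$. Since $a_j\to1$ uniformly, the variance of this term is also asymptotic to $2w_je_j^2$. Hence $L(u,x^*)$ converges in distribution to $N(S_\zeta^2,S_\zeta^2)$.

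For an arbitrary $\hat x$, put $R=\sum w_je_j(\hat x_j-x_j^*)^2$. Then
$$L(u,\hat x)-L(u,x^*)=R-2\sum w_je_jb_j(\hat x_j-x_j^*)z_j.$$
Given $(y,\hat x)$, this has mean $R$ and variance at most $CR\max_{\mathcal J}e_j$. For $\eta>0$, the probability that it is below $-\eta$ is at most
$$\mathbb E\frac{CR\max_{\mathcal J}e_j}{(R+\eta)^2}\le\frac{C\max_{\mathcal J}e_j}{\eta}\to0.$$
So $L(u,\hat x)\ge L(u,x^*)-o_P(1)$, uniformly in $\hat x$. Taking $E=\{L\le S_\zeta^2/2\}$ in (10) gives $\liminf\delta_Z\ge2\Phi(S_\zeta/2)-1$. Let $\zeta\to0$. ∎

### Proof of Proposition 2.4

Centre $Z$. For large $L$, apply Lemma 5.2(ii) to the error $\sigma Z/L$, with $\ell=\sigma/(L\sqrt{c_1})$ and $d=\lfloor\sqrt n\rfloor$. The deficiency is at least $1-Cn^{-1/2}$.

Multiplying all observations by $L$ preserves the deficiency, restores the error $\sigma Z$, and gives the densities $f_\theta(x/L)/L$. Their suprema are $O(1/L)$, and their $j$th derivatives have $L_2$ norm $O(L^{-1/2}\sigma^{-j})$. They therefore belong to $\mathcal F_{\nu,\alpha,B}$ once $L$ is large. ∎
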